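\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,url}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\one}{\mathbf{1}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\title{Spectral Ranking from Few Polls by Complex Weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many independent random polls each agent in a network must make before the Perron-Frobenius eigenvector of an irreducible nonnegative $d\times d$ matrix can be found with relative error $\epsilon$ in every entry. Our bounds are in terms of one number $J$. It measures how much the paths of two independent random walks associated with the matrix intersect before they mix, and it can stay bounded while the mixing time grows. We first exhibit networks with bounded $J$ on which the eigenvector of the empirical matrix has unbounded error whenever the number $m$ of polls per agent satisfies $\log d\ll m\ll\sqrt d$. We then weight the polls by complex numbers derived from the zeros of the truncated exponential series. If the normalized ratings returned by the polls are at most $\kappa$, an eigenvector of the weighted matrix has error at most $\epsilon\le 1$, with probability $1-\delta$, after $O(\kappa J\epsilon^{-2}\log(8\kappa dJ/\delta))$ polls per agent. No condition on the spectral gap is needed and there is no tuning parameter. If in addition each agent samples its own row and the normalized ratings have variance bounded below, then on every network order $J\epsilon^{-2}$ polls are necessary for small $\epsilon$, in a local minimax sense. We also discuss computation by gossip, averaging, and applications to ranking.
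\end{abstract}

\begin{IEEEkeywords}
Perron-Frobenius eigenvector; ranking; gossip algorithm; sample complexity; bias correction; intersections of random walks
\end{IEEEkeywords}

\section{Introduction}

A standard way to rank the agents in a network is by the entries of the Perron-Frobenius eigenvector of a nonnegative matrix. Borkar, Makhijani and Sundaresan \cite{BMS}, adapting a learning algorithm for risk-sensitive control \cite{Borkar}, showed that this eigenvector can be computed by gossip when the matrix is seen only through random polls of neighbors. They obtained almost sure convergence and a finite time estimate whose dependence on the network is left implicit. Their iteration spends a fresh round of polls on each step, which ties the number of polls to the time the network takes to mix. When a poll is a rating that someone has to supply, or a transition that has to be simulated, one wants to know how many polls are really needed.

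In this article we determine that number up to a logarithmic factor, on every network in which agents sample their own rows with bounded and nondegenerate noise. Rescaling the matrix by its eigenvector gives a Markov chain. Let $J$ be the largest squared Euclidean norm of a row of the fundamental matrix of this chain. If the polls are independent and the rescaled ratings are bounded, then about $J/\epsilon^2$ polls per agent give every score with relative error $\epsilon$ (Theorem \ref{thm:main}). If each agent samples its own row and the variance of the rescaled ratings is bounded below, about as many are necessary for all $\epsilon$ below a threshold that does not depend on the network (Theorem \ref{thm:complexity}). For example, when the chain is the simple random walk on a torus of dimension four or more, polylogarithmically many polls suffice although the mixing time is polynomial.

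The natural estimator does not achieve this. Averaging $m$ polls creates a bias of order $1/m$ at each agent, and a slowly mixing network amplifies it until the ranking is destroyed (Theorem \ref{thm:plugin}). Our remedy is to replace the weights $1/m$ by complex numbers whose sum is one and whose power sums of orders $2,\ldots,m$ vanish. This cancels the bias in the first $m$ terms of the perturbation series at once. The series then converges even when the noise is much larger in norm than the spectral gap.

Existing entrywise bounds for eigenvectors, such as \cite{AFWZ}, \cite{EBW}, \cite{CCF}, require the noise to be small compared with an eigenvalue separation, or rely on low rank. Sharp ranking guarantees are known for pairwise comparisons \cite{CFMW}, with extensions to more general graphs \cite{HOS}, \cite{LMS}, \cite{YM}, but these use the Bradley-Terry-Luce structure, in which each edge reveals a ratio of scores. For the additive problem of policy evaluation, the instance-dependent guarantees of \cite{PW}, \cite{Khamaru}, \cite{LWCC} ask for a number of samples per state at least of the order of the horizon. We know of no earlier bound for general nonnegative matrices that is optimal when the number of samples is far below the mixing time.

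Several ingredients have precedents. Imaginary noise was used to remove bias for functions of a normal mean by Stefanski and coauthors \cite{Stefanski}, \cite{SND}; our weights do this without knowledge of the noise distribution. The zeros of the truncated exponential series were studied by Szeg\H{o} \cite{Szego}, and the vanishing of their reciprocal power sums is classical. Neumann series for eigenvectors appear in \cite{EBW}, \cite{CCF}, and \cite{CCF} observes that asymmetric noise reduces bias. Suppressing repeated use of one observation is also the purpose of the self-avoiding walks in \cite{Massoulie}. We use Wick products as in \cite{AT}, and we bound a spectral radius through moments of a high power as in \cite{Geman}.

Section \ref{sec:plain} sets up the model and shows how plain averaging fails. Section \ref{sec:twist} introduces the complex weights and proves the estimates on which the rest depends. Section \ref{sec:main} bounds the error of the resulting eigenvector, and Section \ref{sec:lower} gives the lower bound. Section \ref{sec:misc} treats computation by gossip and the averaging problem. Section \ref{sec:apps} describes applications. Throughout, $C$ and $c$ denote positive absolute constants that may change from one occurrence to the next.

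\section{Plain empirical averaging}
\label{sec:plain}

Let $\V=\{1,\ldots,d\}$, $d\ge2$, be the set of agents. Let $Q$ be an unknown irreducible nonnegative $d\times d$ matrix with Perron-Frobenius eigenvalue $\lambda$ and positive right eigenvector $q^*$. A \emph{poll} by agent $i$ returns a random triple $(\iota,\xi,\rho)\in\V\times\V\times[0,\infty)$ with law $\nu_i$, which we read as a rating $\rho$ for the entry $(\iota,\xi)$. Writing $E_i$ for expectation under $\nu_i$ and $e_u$ for the unit coordinate vectors, we assume
\[
Q=\sum_i E_i[\rho\, e_\iota e_\xi^T].
\]
Agent $i$ makes $m_i\ge m$ polls, and all polls are independent. The $m_i$ may differ, as they do when agents run at different speeds, but they are fixed independently of the outcomes. In the \emph{pull model} each agent samples its own row, i.e., $\iota=i$ under $\nu_i$. The model of \cite{BMS} is the pull model in which $\xi$ has law $p(i,\cdot)$ for a stochastic matrix $P$, and $\rho$ equals the $i$th row sum $\check q_i$ of $Q$.

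Scores matter only up to scale. We therefore measure error by Hilbert's projective distance
\[
\Delta(x,q^*):=\max_{u,v}\log\frac{x_uq^*_v}{x_vq^*_u},
\]
taken to be infinite if $x$ has a zero entry.

Put $\Gamma:=\diag(q^*)$. The matrix $\tilde P:=\lambda^{-1}\Gamma^{-1}Q\Gamma$ is stochastic and irreducible. The same rescaling turns $\rho$ into the \emph{normalized rating}
\[
L:=\frac{\rho\,q^*_\xi}{\lambda q^*_\iota}.
\]
Our standing assumption is that $L\le\kappa$ almost surely for every agent, where $\kappa\ge1$. In the model of \cite{BMS} we have $L=q^*_\xi/(Pq^*)_i$, so the assumption compares only neighbors of a common agent. Scores may vary by exponential factors across the network. Since $\sum_iE_i[L\,I\{\iota=u\}]=1$ for every $u$, any complex vector $r$ satisfies
\begin{equation}
\sum_iE_i\big[L^2|r(\iota)|^2\big]\le\kappa\|r\|_2^2. \label{eq:second}
\end{equation}

Let $\pi$ be the stationary distribution of $\tilde P$, and put $\Pi:=\one\pi^T$ and $A:=I-\tilde P$. The fundamental matrix $Z:=(A+\Pi)^{-1}-\Pi$ satisfies
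\[
AZ=ZA=I-\Pi,\qquad Z\one=0,\qquad \pi^TZ=0.
\]
For a matrix $M$, let $\|M\|_\infty$ and $\|M\|_{2,\infty}$ be the largest $\ell^1$ and $\ell^2$ norms of a row. Note that $\|M'M\|_{2,\infty}\le\|M'\|_\infty\|M\|_{2,\infty}$. Define
\[
J:=\|Z\|_{2,\infty}^2,\qquad \tau:=\|Z\|_\infty .
\]
The quantity $\tau$ is a mixing time for time averages of the chain. Two rows of $AZ$ differ by $(e_u-e_v)^T$, and $\|A\|_\infty\le2$. Together with the Cauchy-Schwarz inequality this gives
\begin{equation}
J\ge\tfrac18,\qquad \tfrac12\le\tau\le\sqrt{dJ}. \label{eq:crude}
\end{equation}

The obvious estimate of $Q$ is the empirical matrix $\bar Q$, in which every poll of agent $i$ has weight $1/m_i$. In the model of \cite{BMS} it is the maximum likelihood estimate. Its eigenvector can be very inaccurate.

\begin{thm}
\label{thm:plugin}
There is a sequence of networks in the model of \cite{BMS}, with $d\to\infty$, $\kappa=3/2$ and $J$ bounded, for which the following holds. If each agent makes $m$ polls, where $m/\log d\to\infty$ and $m/\sqrt d\to0$, then the infimum of $\Delta(y,q^*)$ over the nonnegative eigenvectors $y$ of $\bar Q$ tends to infinity in probability.
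\end{thm}

\begin{IEEEproof}
The agents are pairs $(j,v)$ with type $j\in\{1,\ldots,5\}$ and label $v\in\{1,\ldots,N\}$. Put $\omega:=N^{-1/2}$. The network is as follows.
\begin{center}
\begin{tabular}{c|l|c|c}
agent & polls & row sum & $q^*$\\ \hline
$(1,v)$ & a uniform agent of type 2 & $1$ & $1$\\
$(2,v)$ & a uniform agent of type 3 & $1/2$ & $1$\\
$(3,v)$ & itself with probability $1/3$, otherwise $(4,v)$ & $3/2$ & $2$\\
$(4,v)$ & $(5,v)$ with probability $\omega$, otherwise $(1,v)$ & $1$ & $1$\\
$(5,v)$ & $(1,v)$ with probability $\omega$, otherwise a uniform agent of type 5 & $1$ & $1$
\end{tabular}
\end{center}
One checks that $Qq^*=q^*$ and $L\le3/2$. The matrix $\tilde P$ agrees with $P$ except that the self-loops of type 3 have probability $1/2$.

Let $U$ be the $N\times N$ matrix with all entries $1/N$. Let $P_1$ be the transition matrix of the type under $\tilde P$, and let $P_0$ be $P_1$ with the three uniform moves deleted. Then $\tilde P=P_0\otimes(I-U)+P_1\otimes U$, and hence
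\[
Z=(I-P_0)^{-1}\otimes(I-U)+Z_1\otimes U,
\]
where $Z_1$ is the fundamental matrix of $P_1$. The entries of $(I-P_0)^{-1}$ are at most 2. Those of $Z_1$ are $O(1/\omega)$, because type 1 is reached from every type in mean time $O(1/\omega)$. Rows of $U$ have Euclidean norm $\omega$, so $J$ is bounded.

Let $p_v$ be the fraction of the polls of $(3,v)$ that return itself, and $\omega_v$ the fraction of the polls of $(4,v)$ that return $(5,v)$. Let $M$ be the product of the empirical transition matrices from type 1 to type 2 and from type 2 to type 3. With probability tending to one,
\begin{equation}
\max_vp_v\le\tfrac12,\qquad\max_v\omega_v\le\tfrac12,\qquad \max_{u,v}M(u,v)\le4\lceil\log N\rceil/m^2. \label{eq:typical}
\end{equation}
The first two bounds follow from Bernstein's inequality (see the Appendix). For the third, the probability that some agent of type 1 polls one agent five times is at most $Nm^5N^{-4}\to0$. Outside this event, $m^2M(u,v)$ is at most four times a binomial variable of mean at most $m^2/N\le1$. Such a variable reaches $k=\lceil\log N\rceil$ with probability at most $1/k!=o(N^{-2})$.

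Assume (\ref{eq:typical}), and let $\bar Qy=zy$ with $y$ positive. Put $\eta:=1/(60m)$ and suppose that $z\le1+\eta$. Eliminating types 2, 3 and 4 from the eigenvector equation gives
\[
y(1,u)\ge\sum_vM(u,v)\,h_v\,y(1,v),\qquad
h_v:=\frac{3(1-p_v)(1-\omega_v)}{4(1+\eta)^3(1+\eta-\frac32p_v)}.
\]
Let $\mu$ be a stationary distribution of $M$, chosen as a function of $M$. Take logarithms, apply Jensen's inequality and average over $u$ with weights $\mu$. The result is $\sum_v\mu_v\log h_v\le0$.

The function $\psi(p):=\log\frac{3(1-p)}{4-6p}$ has $\psi(1/3)=0$, $\psi'(1/3)=3/2$ and $\psi''\ge5/4$ on $[0,1/2]$. Therefore
\[
\log h_v\ge\psi(p_v)-2\omega_v-7\eta\ge X_v-7\eta,\qquad
X_v:=\tfrac32(p_v-\tfrac13)+\tfrac58(p_v-\tfrac13)^2-2\omega_v .
\]
The $X_v$ are independent of each other and of $M$, with mean $5/(36m)-2\omega$ and variance $O(1/m)$. Also $\max_v\mu_v\le\max_{u,v}M(u,v)=o(1/m)$ and $\omega=o(1/m)$. By Chebyshev's inequality given $M$, we get $m\sum_v\mu_vX_v\to5/36$ in probability. Since $5/36>7/60$, this is a contradiction. Thus, with probability tending to one, every positive eigenvector has $z>1+\eta$.

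Now run the empirical Markov chain from $(5,1)$, and let $t_5\le\infty$ be the time at which it leaves type 5. Iterating the eigenvector equation gives
\[
y(5,1)\le\Theta\max_vy(1,v),\qquad \Theta:=E\big[(1+\eta)^{-t_5}\mid\text{polls}\big].
\]
Generate the chain by choosing one of the current agent's polls uniformly at each step, and reveal the outcome of a poll only when it is first used. An exit requires a poll not yet revealed, so $\Pr(t_5=t)\le\omega$ for each finite $t$. Hence $E\Theta\le\omega/\eta=60m/\sqrt N\to0$. As types 1 and 5 have equal true scores, $\Delta(y,q^*)\ge\log(1/\Theta)$, which proves the claim.
\end{IEEEproof}

On the same networks, Theorem \ref{thm:main} below gives an error tending to zero as soon as $m/\log d\to\infty$.

\section{A complex twist}
\label{sec:twist}

The failure above comes from the quadratic term in $X_v$. If the polls have weights $w_s$, the mean of this term is proportional to $\sum_sw_s^2$. That sum cannot vanish for real weights adding up to one, but it can for complex weights. Define $w_{m,1},\ldots,w_{m,m}$ by
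\begin{equation}
\prod_{s=1}^m(1+w_{m,s}x)=\sum_{k=0}^m\frac{x^k}{k!}. \label{eq:weights}
\end{equation}
For $m=2$ the weights are $(1\pm\sqrt{-1})/2$.

\begin{lem}
\label{lem:weights}
We have $\sum_sw_{m,s}=1$, $\sum_sw_{m,s}^k=0$ for $2\le k\le m$, and $|w_{m,s}|\le4/m$.
\end{lem}

\begin{IEEEproof}
Near zero, the logarithm of the right side of (\ref{eq:weights}) is $x+O(x^{m+1})$. Comparing coefficients gives the power sums. If $|x|\le m/4$, then
\[
\Big|\sum_{k>m}\frac{x^k}{k!}\Big|\le\frac13\frac{(m/4)^m}{m!}\le\frac13\Big(\frac e4\Big)^m<e^{-m/4}\le|e^x|,
\]
because $e^{5/4}<4$. So the polynomial has no zero in this disc, and its zeros are the numbers $-1/w_{m,s}$.
\end{IEEEproof}

Index the polls by $\alpha=(i,s)$ with $s\le m_i$, and put $w_\alpha:=w_{m_i,s}$. The proposed scheme is the following.
\begin{enumerate}
\item Form $\hat Q:=\sum_\alpha w_\alpha\rho_\alpha e_{\iota_\alpha}e_{\xi_\alpha}^T$.
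\item Let $\hat\lambda$ be an eigenvalue of $\hat Q$ that maximizes $\chi(z):=\re z-|\im z|$.
\item Take an eigenvector for $\hat\lambda$ and report the vector $\hat q$ of the moduli of its entries.
\end{enumerate}
Each agent needs only its own number of polls to choose its weights.

For the analysis put $B_\alpha:=L_\alpha e_{\iota_\alpha}e_{\xi_\alpha}^T$. Then
\[
\lambda^{-1}\Gamma^{-1}\hat Q\Gamma=\tilde P+\Xi,\qquad \Xi:=\sum_\alpha w_\alpha(B_\alpha-EB_\alpha).
\]
The next lemma shows that a product containing $\Xi$ many times is about as small as if each occurrence were an independent copy.

\begin{lem}
\label{lem:moment}
Let $R$ be a deterministic complex matrix and $r,f$ deterministic complex vectors, with $\|R\|_{2,\infty}\le K$, $\|r\|_2\le K$ and $\|f\|_\infty\le1$. Let $k,p\ge1$ be integers such that $n:=kp\le m/\kappa$. Then
\[
E\big|r^T\Xi(R\Xi)^{k-1}f\big|^{2p}\le\big(16K\sqrt{n\kappa/m}\big)^{2n}.
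\]
\end{lem}

\begin{IEEEproof}
\emph{Step 1: an expansion.} Let $\varphi_1,\ldots,\varphi_n$ be linear functionals on complex matrices and $\varphi_t:=\sum_at_a\varphi_a$. For $b\subset\{1,\ldots,n\}$, the Wick product $[B_\alpha]_b$ is the coefficient of $\prod_{a\in b}t_a$ in the Taylor series of $e^{\varphi_t(B_\alpha)}/Ee^{\varphi_t(B_\alpha)}$. This ratio has mean one, so $[B_\alpha]_b$ has mean zero when $b\ne\emptyset$. Expanding the reciprocal of the denominator as a geometric series gives
\begin{equation}
[B_\alpha]_b=\sum(-1)^l\prod_{a\in b_0}\varphi_a(B_\alpha)\prod_{j=1}^lE\Big[\prod_{a\in b_j}\varphi_a(B_\alpha)\Big]. \label{eq:wick}
\end{equation}
The sum is over ordered decompositions $(b_0,\ldots,b_l)$ of $b$ into disjoint sets, of which only $b_0$ may be empty. Each arises by ordering $b$ and cutting in front of some of its elements, so there are at most $2^{|b|}|b|!$ terms.

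For a fixed agent $i$, the part of $\sum_s\log Ee^{w_{(i,s)}\varphi_t(B_{(i,s)})}$ that is homogeneous of degree $j$ in $t$ carries the factor $\sum_sw_{(i,s)}^j$. By Lemma \ref{lem:weights},
\[
e^{\varphi_t(\Xi)}=\big(1+O(\|t\|^{m+1})\big)\prod_\alpha\frac{e^{w_\alpha\varphi_t(B_\alpha)}}{Ee^{w_\alpha\varphi_t(B_\alpha)}}.
\]
Since $n\le m$, comparing coefficients of $t_1\cdots t_n$ yields
\begin{equation}
\prod_{a=1}^n\varphi_a(\Xi)=\sum_{\mathcal P}\sum_{\boldsymbol\alpha}\prod_{b\in\mathcal P}w_{\alpha_b}^{|b|}\,[B_{\alpha_b}]_b . \label{eq:expand}
\end{equation}
Here $\mathcal P$ runs over the partitions of $\{1,\ldots,n\}$, and $\boldsymbol\alpha=(\alpha_b)$ assigns distinct polls to the blocks.

By linearity, (\ref{eq:wick}) and (\ref{eq:expand}) extend from products of functionals to any $n$-linear form. We use the form
\[
\Psi(A_1,\ldots,A_n):=\prod_{j=0}^{p-1}r^TA_{jk+1}RA_{jk+2}\cdots RA_{jk+k}f .
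\]
The quantity to be bounded is $E|\Psi(\Xi,\ldots,\Xi)|^2$. Write the expansion as $\Psi(\Xi,\ldots,\Xi)=\sum_{\mathcal P}\sum_{\boldsymbol\alpha}H_{\mathcal P,\boldsymbol\alpha}$.

\emph{Step 2: orthogonality.} Fix a partition $\mathcal P$ with $g$ blocks. The term $H_{\mathcal P,\boldsymbol\alpha}$ depends only on the polls in $\boldsymbol\alpha$, and it vanishes when any one of them is integrated out. Terms that use different sets of polls are therefore orthogonal. Each set is used by $g!$ assignments, so
\begin{equation}
E\Big|\sum_{\boldsymbol\alpha}H_{\mathcal P,\boldsymbol\alpha}\Big|^2\le g!\sum_{\boldsymbol\alpha}E|H_{\mathcal P,\boldsymbol\alpha}|^2. \label{eq:orth}
\end{equation}

\emph{Step 3: summing over polls.} By (\ref{eq:wick}), $H_{\mathcal P,\boldsymbol\alpha}$ is a sum of at most $2^n\prod_b|b|!$ terms, indexed by patterns that do not depend on $\boldsymbol\alpha$. Each term has the form
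\[
\pm\prod_bw_{\alpha_b}^{|b|}\;E[\Psi(A_1,\ldots,A_n)\mid\text{polls}].
\]
For $a\in b$, the matrix $A_a=L_ae_{\iota_a}e_{\xi_a}^T$ is either $B_{\alpha_b}$ or one of several independent copies of it, and different blocks are independent. Let $r_a:=r$ if position $a$ begins one of the $p$ factors of $\Psi$, and otherwise let $r_a$ be row $\xi_{a-1}$ of $R$. By Jensen's inequality, the second moment of the term is at most
\begin{equation}
E\prod_b\prod_{a\in b}|w_{\alpha_b}|^2L_a^2\,|r_a(\iota_a)|^2. \label{eq:pattern}
\end{equation}
Call the smallest position in a block its leader. Bound the factor at each of the $n-g$ other positions by $(4K\kappa/m)^2$. The factor at a leader $a$ involves only its own block and $\xi_{a-1}$, and position $a-1$ belongs to a block with a smaller leader. Hence the block with the largest leader now appears in one factor only. Condition on the other blocks and sum over the poll assigned to this one. Since $\sum_s|w_{(i,s)}|^2\le16/m$ for each $i$, inequality (\ref{eq:second}) bounds the sum by $16K^2\kappa/m$. Removing the blocks one by one in this way, the sum of (\ref{eq:pattern}) over $\boldsymbol\alpha$ is at most $(4K)^{2n}(\kappa/m)^g(\kappa/m)^{2(n-g)}$.

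\emph{Step 4: summing over partitions.} The sum of $\prod_b|b|!$ over partitions with $g$ blocks is $\binom{n-1}{g-1}n!/g!\le\binom ngn^{n-g}$. Also $g!\le n^g$. By (\ref{eq:orth}) and Minkowski's inequality,
\[
\big(E|\Psi(\Xi,\ldots,\Xi)|^2\big)^{1/2}\le(8K)^n\sum_{g=1}^n\binom ng\Big(\frac{n\kappa}m\Big)^{g/2}\Big(\frac{n\kappa}m\Big)^{n-g}
\le\big(16K\sqrt{n\kappa/m}\big)^n,
\]
where the last step uses $n\kappa\le m$.
\end{IEEEproof}

We apply this to the reduced resolvent
\[
R(\zeta):=(I+\zeta Z)^{-1}Z,\qquad\zeta\in\mathbb C .
\]
It exists exactly when $\zeta I+A$ is invertible on $\{x:\pi^Tx=0\}$. It equals the inverse on that subspace, and $R(\zeta)\one=0$, $\pi^TR(\zeta)=0$. Call a triple $(\Omega,\gamma,K)$ \emph{admissible} if
\begin{itemize}
\item $0<\gamma\le1\le K$ and $\|\pi\|_2\le\gamma K$;
\item $\Omega\subset\mathbb C$ is closed and contains the disc $|\zeta|\le\gamma/2$;
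\item at every $\zeta$ within distance $\gamma$ of $\Omega$, the matrix $R(\zeta)$ exists and $\|R(\zeta)\|_{2,\infty}\le K$.
\end{itemize}

\begin{lem}
\label{lem:series}
There is an absolute constant $C_1$ with the following property. Let $(\Omega,\gamma,K)$ be admissible, let $0<\delta\le1/2$, and fix $f$ with $\|f\|_\infty\le1$. Suppose that
\[
\theta:=C_1K\sqrt{\frac\kappa m\log\frac{\kappa d}{\gamma\delta}}\le\frac15 .
\]
Then both statements below hold with probability at least $1-\delta$.
\begin{itemize}
\item[(i)] For all $\zeta\in\Omega$ with $|\zeta|\le5\kappa d$, the spectral radius of $R(\zeta)\Xi$ is at most $\theta$. Moreover, for $x\in\{f,\one\}$ and all $k\ge1$,
\[
\|(R(\zeta)\Xi)^kx\|_\infty\le\theta^k,\qquad|\pi^T\Xi(R(\zeta)\Xi)^{k-1}x|\le\gamma\theta^k .
\]
\item[(ii)] The matrix $\tilde P+\Xi$ has exactly one eigenvalue $1+\hat\zeta$ with $\hat\zeta\in\Omega$. It is simple, $|\hat\zeta|\le\frac54\gamma\theta$, and an eigenvector is $\hat y=\sum_{k\ge0}(R(\hat\zeta)\Xi)^k\one$.
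\end{itemize}
\end{lem}

\begin{IEEEproof}
(i) Choose an integer $\ell\le C\log(\kappa d/(\gamma\delta))$ such that $2^\ell\ge d$ and
\[
\ell(d+2)^2(6\kappa d/\gamma)^2e^{-2\ell}\le\delta .
\]
Choose $C_1$ so that $\theta/2\ge16eK\sqrt{2\ell\kappa/m}$. Since $K\ge1$, this also gives $2\ell\le m/\kappa$.

Consider the functions $F(\zeta)=r^T\Xi(R(\zeta)\Xi)^{k-1}x$, where $k\le\ell$, $r^T$ is a specified row of $R(\zeta)$ or is $\pi^T/\gamma$, and $x\in\{f,\one,e_1,\ldots,e_d\}$. There are at most $\ell(d+2)^2$ of them. For each, put $p=\lceil\ell/k\rceil$, so that $\ell\le kp\le2\ell$. Lemma \ref{lem:moment} gives
\[
E|F(\zeta)|^{2p}\le(\theta/2)^{2kp}e^{-2\ell}
\]
at every $\zeta$ within distance $\gamma$ of $\Omega$. As $F$ is analytic, $|F(\zeta)|^{2p}$ is at most its average over the disc of radius $\gamma$ around $\zeta$. For $\zeta\in\Omega$ with $|\zeta|\le5\kappa d$, all these discs lie in a disc of radius $6\kappa d$. Integrating over their union, we find that the supremum over such $\zeta$ satisfies
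\[
E\sup|F|^{2p}\le(6\kappa d/\gamma)^2(\theta/2)^{2kp}e^{-2\ell}.
\]
By Markov's inequality and the union bound, with probability at least $1-\delta$ we have $\sup|F|\le(\theta/2)^k$ for all these functions.

This proves the bounds for $k\le\ell$. Taking $k=\ell$ and summing over $x=e_1,\ldots,e_d$ gives
\[
\|(R\Xi)^\ell\|_\infty\le d(\theta/2)^\ell\le\theta^\ell,\qquad\|\pi^T\Xi(R\Xi)^{\ell-1}\|_1\le\gamma\theta^\ell .
\]
The spectral radius bound follows. So do the bounds for $k>\ell$, on splitting off the first $\ell$ factors repeatedly.

(ii) We have $\|\tilde P+\Xi\|_\infty\le\kappa\sum_\alpha|w_\alpha|\le4\kappa d$, so only $|\zeta|\le5\kappa d$ needs attention. A vector is zero if and only if both $Z$ and $\pi^T$ annihilate it. For $\zeta\in\Omega$, the equation $(\zeta I+A)y=\Xi y$ is thus equivalent to
\[
y-\Pi y=R(\zeta)\Xi y,\qquad\zeta\,\pi^Ty=\pi^T\Xi y .
\]
By (i), the solutions of the first equation are the multiples of $y(\zeta):=\sum_{k\ge0}(R(\zeta)\Xi)^k\one$, and $\pi^Ty(\zeta)=1$. The second equation becomes $\zeta=\phi(\zeta)$, where $\phi(\zeta):=\pi^T\Xi y(\zeta)$. By (i) again, $|\phi|\le\gamma\theta/(1-\theta)\le\frac54\gamma\theta\le\gamma/4$. Every solution therefore lies inside the circle $|\zeta|=\gamma/2$, and by Rouch\'e's theorem $\zeta-\phi(\zeta)$ has exactly one zero there, counted with multiplicity.

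Finally, $(\zeta I+A)^{-1}=R(\zeta)+\Pi/\zeta$ and the rank one determinant formula give
\[
\det(\zeta I+A-\Xi)=\frac{\det(\zeta I+A)}\zeta\,\det(I-R(\zeta)\Xi)\,(\zeta-\phi(\zeta)).
\]
The first factor is the determinant of $\zeta I+A$ on $\{x:\pi^Tx=0\}$. Neither it nor the second factor vanishes in the disc, so the eigenvalue is simple.
\end{IEEEproof}

\section{Recovering the Perron-Frobenius eigenvector}
\label{sec:main}

It remains to find an admissible triple with $K$ of order $\sqrt J$. The natural choice of $\gamma$ is of order $1/\tau$, and then admissibility requires the following inequality. It is the reason that the mixing time drops out of the final condition on $m$.

\begin{lem}
\label{lem:tau}
For every irreducible chain, $\tau\|\pi\|_2\le18\sqrt J$.
\end{lem}

\begin{IEEEproof}
Put $H:=\diag(\pi)/\|\pi\|_2^2$ and $s:=\|\pi\|_2/(4\sqrt J)$. Then $\pi^TH\one=1$, and $\|sZH\|_\infty\le1/4$ by Cauchy-Schwarz. The matrix $A+sH=(I+sH)-\tilde P$ has a nonnegative inverse $M$, given by a Neumann series. Moreover,
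\begin{equation}
Z=Z(A+sH)M=(I-\Pi+sZH)M. \label{eq:ZM}
\end{equation}
Let $x:=M\one$, so that $\|M\|_\infty=\|x\|_\infty$. Applying (\ref{eq:ZM}) to $\one$ gives $\|x-\Pi x\|_\infty\le\|x\|_\infty/4$, whence $\|x\|_\infty\le2\min_ux_u$. Applying $\pi^T$ to $(A+sH)x=\one$ gives $s\pi^THx=1$, whence $\min_ux_u\le1/s$. Now (\ref{eq:ZM}) yields $\tau\le\frac94\cdot\frac2s$, which is the claim.
\end{IEEEproof}

The leading term of the error is governed by the variance
\[
S:=\max_{u,v}\sum_i\Var_{\nu_i}\Big(\big(Z(u,\iota)-Z(v,\iota)\big)L\Big).
\]
By (\ref{eq:second}), $S\le4\kappa J$.

\begin{thm}
\label{thm:main}
Let $Q$ be irreducible, and let each agent make at least $m$ independent polls with $L\le\kappa$. Let $0<\delta\le1/2$ and $\Lambda:=\log(8\kappa dJ/\delta)$. If $m\ge C\kappa J\Lambda$, then with probability at least $1-\delta$ the eigenvalue $\hat\lambda$ is uniquely determined and simple, and
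\[
\Delta(\hat q,q^*)\le C\left(\sqrt{\frac{S\Lambda}m}+\frac{\kappa J\Lambda}m\right),\qquad
\Big|\frac{\hat\lambda}\lambda-1\Big|\le\frac C\tau\sqrt{\frac{\kappa J\Lambda}m}.
\]
In particular, $\Delta(\hat q,q^*)\le C\sqrt{\kappa J\Lambda/m}$.
\end{thm}

\begin{IEEEproof}
We claim that
\begin{equation}
\gamma:=\frac1{18\tau},\qquad K:=324\sqrt J,\qquad\Omega:=\{\zeta:\chi(\zeta)\ge-\gamma\} \label{eq:cone}
\end{equation}
form an admissible triple. The first requirement follows from (\ref{eq:crude}) and Lemma \ref{lem:tau}. The function $\chi$ is $\sqrt2$-Lipschitz. This gives the second requirement, and shows that $\chi(\zeta)\ge-3\gamma$ within distance $\gamma$ of $\Omega$.

Take such a $\zeta$. If $|\zeta|\le9\gamma$, then $\|\zeta Z\|_\infty\le1/2$, and so $\|R(\zeta)\|_{2,\infty}\le2\sqrt J$. Otherwise the inequality $|\zeta|\le|\re\zeta|+\re\zeta+3\gamma$ forces $\re\zeta\ge|\zeta|/3$. Then $\zeta I+A=(1+\zeta)I-\tilde P$ has an inverse with $\|(\zeta I+A)^{-1}\|_\infty\le1/\re\zeta$. From
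\[
R(\zeta)=\big(I-\zeta(\zeta I+A)^{-1}\big)Z
\]
we get $\|R(\zeta)\|_{2,\infty}\le4\sqrt J$. This proves the claim.

Apply Lemma \ref{lem:series} with $\delta/2$ in place of $\delta$. By (\ref{eq:crude}), $\theta\le C\sqrt{\kappa J\Lambda/m}$, which is at most $1/5$ under our hypothesis. The eigenvalues of $\hat Q$ are the numbers $\lambda(1+\zeta)$ with $1+\zeta$ an eigenvalue of $\tilde P+\Xi$, and $\chi(\lambda(1+\zeta))=\lambda(1+\chi(\zeta))$. Only $\hat\zeta$ lies in $\Omega$. Hence $\hat\lambda=\lambda(1+\hat\zeta)$, which proves the statements about the eigenvalue.

Up to a common factor, $\hat q_u=q^*_u|\hat y_u|$. We have $Z\Xi\one=(I+\hat\zeta Z)R(\hat\zeta)\Xi\one$ and $\|\hat\zeta Z\|_\infty\le\theta$. The series for $\hat y$ therefore gives $\|\hat y-\one\|_\infty\le\frac54\theta$ and $\|\hat y-\one-Z\Xi\one\|_\infty\le C\theta^2$. Taking logarithms,
\[
\Delta(\hat q,q^*)\le\max_{u,v}\re\big((e_u-e_v)^TZ\Xi\one\big)+C\theta^2 .
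\]
For fixed $u,v$, the real part is a sum of independent centered variables, one for each poll. Their variances add up to at most $16S/m$, and each is bounded by $16\kappa\sqrt J/m$. By Bernstein's inequality and the union bound, the maximum is at most $C(\sqrt{S\Lambda/m}+\kappa\sqrt J\Lambda/m)$ with probability at least $1-\delta/2$. Since $\sqrt J\le3J$, the proof is complete.
\end{IEEEproof}

\begin{remark}
\label{rem:intersect}
Let $G:=(\tau^{-1}I+A)^{-1}$. Start two independent continuous time walks $X,X'$ with generator $-A$ at $u$, with independent exponential lifetimes of mean $\tau$. Then $\sum_vG(u,v)^2$ is the mean of their intersection time $\iint I\{X_s=X'_t\}\,ds\,dt$. The matrix $G/\tau$ is stochastic, and
\[
Z=(I-\Pi+Z/\tau)G,\qquad G=Z-GZ/\tau+\tau\Pi .
\]
With Lemma \ref{lem:tau} these give $\sqrt J/3\le\|G\|_{2,\infty}\le20\sqrt J$. Thus $J$ is, up to constants, the mean intersection time from the worst starting point. Related quantities for reversible chains are studied in \cite{PSSS}.
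\end{remark}

\section{How many polls are needed}
\label{sec:lower}

No lower bound can concern a single instance, because an estimator could ignore the data and report $q^*$. As in \cite{Khamaru}, we ask the estimator to succeed both on the given instance and on one close to it.

\begin{thm}
\label{thm:lower}
Let $(\nu_i)$ be any instance with $L\le\kappa$ and $S>0$, and let $m\ge C\kappa J+16\kappa^2J/S$. There is an instance $(\nu_i')$ with $\frac12\le d\nu_i'/d\nu_i\le\frac32$, whose parameters satisfy $\kappa'\le2\kappa$ and $J'\le CJ$, for which the following holds. For any estimator based on $m$ polls per agent, on at least one of the two instances the error $\Delta$ is at least $\frac1{24}\sqrt{S/m}$ with probability at least $1/3$.
\end{thm}

\begin{IEEEproof}
Let $u,v$ attain the maximum in the definition of $S$. Let $g_i$ be the variable $(Z(u,\iota)-Z(v,\iota))L$ centered under $\nu_i$. Put
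\[
t:=\frac1{2\sqrt{mS}},\qquad d\nu_i':=(1+tg_i)\,d\nu_i .
\]
As $|g_i|\le4\kappa\sqrt J$, we have $|tg_i|\le1/2$. The likelihood ratio of all the polls has second moment $\prod_i(1+t^2E_ig_i^2)^m\le e^{1/4}$. By the two-point bound in the Appendix, the statement about the error will follow once the two eigenvectors are shown to be at distance at least $\frac1{12}\sqrt{S/m}$.

The new matrix $Q'$ satisfies $\lambda^{-1}\Gamma^{-1}Q'\Gamma=\tilde P+D$, where $D:=t\sum_iE_i[g_iLe_\iota e_\xi^T]$. By Cauchy-Schwarz and (\ref{eq:second}), $|r^TDf|\le\frac12\sqrt{\kappa/m}\,\|r\|_2\|f\|_\infty$ for all $r,f$. Put $\eta:=\sqrt{\kappa J/m}$, which the hypothesis makes smaller than any prescribed absolute constant. Using Lemma \ref{lem:tau},
\begin{equation}
\|ZD\|_\infty\le\eta/2,\qquad\tau|\pi^TDf|\le9\eta\|f\|_\infty,\qquad(e_u-e_v)^TZD\one=tS=\tfrac12\sqrt{S/m}. \label{eq:D}
\end{equation}

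For $0\le s\le1$, the matrix $\tilde P+sD$ is nonnegative and irreducible. Its Perron-Frobenius pair $(1+\zeta,y)$, normalized by $\pi^Ty=1$, is continuous in $s$ and satisfies
\begin{equation}
\zeta=s\pi^TDy,\qquad(I+\zeta Z-sZD)(y-\one)=sZD\one . \label{eq:alt}
\end{equation}
As long as $\|y\|_\infty\le2$, we get $\tau|\zeta|\le18\eta$, then $\|\zeta Z-sZD\|_\infty\le1/2$, and then $\|y-\one\|_\infty\le\eta$. By continuity these bounds persist up to $s=1$, which we now fix. From (\ref{eq:D}) and (\ref{eq:alt}),
\[
\tfrac14\sqrt{S/m}\le\|ZD\one\|_\infty\le\tfrac32\|y-\one\|_\infty .
\]
Since $\min_jy_j\le1\le\max_jy_j\le2$, we conclude that $\Delta(\Gamma y,q^*)\ge\frac12\|y-\one\|_\infty\ge\frac1{12}\sqrt{S/m}$, as required.

It remains to bound the new parameters. The new normalized rating is $Ly_\xi/((1+\zeta)y_\iota)$, which is at most $2\kappa$ for small $\eta$. With $Y:=\diag(y)$, we have $A'=(1+\zeta)^{-1}Y^{-1}(\zeta I+A-D)Y$. Let $\|f\|_2=1$ and $\beta:=(\pi')^Tf$. Put $\psi:=Y(Z'f+\beta_0\one)$, with $\beta_0$ chosen so that $\pi^T\psi=0$. Then
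\[
(\zeta I+A-D)\psi=(1+\zeta)(Yf-\beta y).
\]
Applying $\pi^T$, and using (\ref{eq:D}) and Lemma \ref{lem:tau}, gives $\tau|\beta|\le C(\sqrt J+\eta\|\psi\|_\infty)$. Applying $Z$, and using $Zy=Z(y-\one)$, gives $\|\psi\|_\infty\le C(\sqrt J+\eta\tau|\beta|)$. For small $\eta$ these imply $\|\psi\|_\infty\le C\sqrt J$. Since $(\pi')^TZ'f=0$, it follows that $\|Z'f\|_\infty\le C\sqrt J$. As $f$ was arbitrary, $J'\le CJ$.
\end{IEEEproof}

The alternative has the same possible outcomes as the original instance. It therefore belongs to the pull model, or to the model of \cite{BMS} with the same graph and row sums, whenever the original does.

\begin{thm}
\label{thm:complexity}
For every $\kappa\ge1$ and $\sigma>0$ there is $\epsilon_0>0$ with the following property. Consider any irreducible instance of the pull model with $L\le\kappa$ and $\Var_{\nu_i}(L)\ge\sigma^2$ for all $i$, and let $\epsilon\le\epsilon_0$.
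\begin{itemize}
\item[(i)] If $m\ge C\kappa J\epsilon^{-2}\log(8\kappa dJ/\delta)$, where $0<\delta\le1/2$, then $\Delta(\hat q,q^*)\le\epsilon$ with probability at least $1-\delta$.
\item[(ii)] Any estimator that uses at most $c\sigma^2J\epsilon^{-2}$ polls per agent has error greater than $\epsilon$ with probability at least $1/3$, either on this instance or on one with the same possible outcomes, $\kappa'\le2\kappa$ and $J'\le CJ$.
\end{itemize}
\end{thm}

\begin{IEEEproof}
Part (i) follows from Theorem \ref{thm:main} for all $\epsilon\le1$. For (ii), note that $e_u^TZ=\sum_v\pi_v(e_u-e_v)^TZ$. So two rows of $Z$ are at distance at least $\sqrt J$, and in the pull model $S\ge\sigma^2J$. Put $m_0:=\lfloor\sigma^2J/(25\epsilon)^2\rfloor$. Since $J\ge1/8$, this satisfies the hypothesis of Theorem \ref{thm:lower} when $\epsilon$ is small in terms of $\kappa$ and $\sigma$ alone. Also $\frac1{24}\sqrt{S/m_0}>\epsilon$. An estimator with fewer polls is a special case of one with $m_0$ polls.
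\end{IEEEproof}

\begin{remark}
The two bounds differ by a logarithm and by the factor $\kappa/\sigma^2$. When $S$ is much smaller than $J$, the leading term in Theorem \ref{thm:main} still matches Theorem \ref{thm:lower} up to a factor of order $\sqrt\Lambda$. In that case, however, we have not shown that order $J$ polls are needed for a fixed accuracy.
\end{remark}

\section{Back to gossip}
\label{sec:misc}

\subsection{Replaying the polls}

The results so far count polls, and any eigenvalue routine may be applied to $\hat Q$. A distributed alternative is the iteration
\begin{equation}
x(n+1)=x(n)+a\hat Qx(n),\qquad0<a\le1/\lambda, \label{eq:replay}
\end{equation}
with any common rescaling to keep the iterates bounded. In the pull model, agent $i$ adds $a\sum_sw_{(i,s)}\rho_{(i,s)}x_{\xi_{(i,s)}}(n)$ to its own value. It thus exchanges messages only with the neighbors that it has already polled, and draws no new samples. Let $W:=(I+\tilde P)/2$, and let $t_*$ be the least positive integer with $\|W^{t_*}-\Pi\|_\infty\le1/2$.

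\begin{thm}
\label{thm:replay}
Let $0<\delta\le1/2$ and $m\ge C\kappa(J+t_*^2\|\pi\|_2^2)\log(4\kappa dt_*/\delta)$. With probability at least $1-\delta$, for every $x(0)$ outside a hyperplane the iterates (\ref{eq:replay}) converge in direction to the eigenvector for $\hat\lambda$. The asymptotic contraction factor is at most $1-a\lambda/(16t_*)$.
\end{thm}

\begin{IEEEproof}
Take $\gamma:=1/(4t_*)$, $K:=16\sqrt J+4t_*\|\pi\|_2$ and $\Omega:=\{\zeta:|2+\zeta|\ge2-\gamma\}$. Within distance $\gamma$ of $\Omega$, the number $\omega:=2/(2+\zeta)$ satisfies $|\omega|^{t_*}\le4/3$. Since $\zeta I+A=(2/\omega)(I-\omega W)$,
\[
R(\zeta)=\frac12(I-\Pi)\sum_{j\ge0}\omega^{jt_*}(W^{t_*}-\Pi)^j\;\sum_{t=0}^{t_*-1}\omega^{t+1}W^t .
\]
The product preceding the last sum has norm $\|\cdot\|_\infty$ at most 3. The last sum is dominated entrywise by $4/3$ times
\[
\sum_{t=0}^{t_*-1}W^t=2(I-W^{t_*})Z+t_*\Pi,
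\]
whose rows have Euclidean norm at most $K/4$. So the triple is admissible.

By Lemma \ref{lem:series}, one simple eigenvalue has $|\hat\zeta|\le\gamma/4$, and all others have $|2+\zeta|<2-\gamma$. The others satisfy $\chi(\zeta)<-\gamma$, so $\hat\lambda=\lambda(1+\hat\zeta)$. The eigenvalues of $I+a\hat Q$ are $(1-a\lambda)+a\lambda(2+\zeta)$. The modulus is at least $1+a\lambda-a\lambda\gamma/4$ for $\hat\zeta$, and at most $1+a\lambda-a\lambda\gamma$ for the others. The ratio is at most $1-a\lambda\gamma/4$.
\end{IEEEproof}

By Lemma \ref{lem:tau}, the extra term $t_*^2\|\pi\|_2^2$ is at most $324(t_*/\tau)^2J$. If $\tilde P$ is reversible, $\tau$ is at least its inverse spectral gap, and so $t_*/\tau\le C\log(2/\min_u\pi_u)$ \cite[Ch.~12]{LPW}. The saving is in polls only: the number of rounds of messages is still governed by the mixing time.

\subsection{Averaging}

The first problem in \cite{BMS} is to find the stationary average $\pi^Tx$ of given data $x$ through the Poisson equation of an irreducible stochastic matrix $P$. This is the pull model with $Q=P$ and $\rho=1$, so that $\tilde P=P$ and $\kappa=1$. Write $\hat P$ for the complex-weighted matrix.

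\begin{thm}
Fix $x$, let $\delta$ and $\Lambda$ be as in Theorem \ref{thm:main}, and suppose that $m\ge CJ\Lambda$. With probability at least $1-\delta$, the equation
\[
h=\hat Ph+x-\beta\one
\]
has a solution, with $\beta$ unique and $h$ unique up to an additive constant. For the choice $\pi^Th=0$,
\[
|\beta-\pi^Tx|\le C\sqrt{J\Lambda/m}\,\|x\|_\infty,\qquad\|h-Zx\|_\infty\le C\sqrt{J\Lambda/m}\,\|Zx\|_\infty .
\]
\end{thm}

\begin{IEEEproof}
Each agent's weights add up to one, so $\hat P\one=\one$ and we may impose $\pi^Th=0$. Applying $Z$ and $\pi^T$, the equation is then equivalent to $h=Zx+Z\Xi h$ and $\beta=\pi^Tx+\pi^T\Xi h$. Use Lemma \ref{lem:series}(i) with the triple (\ref{eq:cone}), at $\zeta=0$, and with $f$ chosen so that $Zx=\|Zx\|_\infty f$. The unique solution is $h=\sum_{k\ge0}(Z\Xi)^kZx$. Both bounds follow by summing geometric series, since $\gamma\|Zx\|_\infty\le\|x\|_\infty$.
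\end{IEEEproof}

\section{Applications}
\label{sec:apps}

\subsection{Reputation from noisy ratings}

Suppose that each agent polls a neighbor and records a random rating, and that reputations are defined by the eigenvector of the mean matrix $Q$. If the normalized ratings are at most $\kappa$, Theorem \ref{thm:main} applies whatever the relative activity of the agents. Suppose also that, given the neighbor, the standard deviation of the rating is at least $\sigma$ times its mean. Then
\[
\Var_{\nu_i}(L)\ge E_i[\Var(L\mid\xi)]\ge\sigma^2E_i\big[E(L\mid\xi)^2\big]\ge\sigma^2,
\]
so Theorem \ref{thm:complexity} applies on every irreducible network of this kind.

\subsection{Geometric networks}

Let $\tilde P$ be the simple random walk on a torus of side $n$ and fixed dimension $k$, so that $d=n^k$. By symmetry, $J=d^{-1}\sum\mu^{-2}$, where $\mu$ runs over the nonzero eigenvalues of $A$. These are of order $\|j\|_2^2/n^2$ for nonzero integer vectors $j\in(-n/2,n/2]^k$. Thus $J$ is of order $n^{4-k}$ for $k\le3$, of order $\log n$ for $k=4$, and bounded for $k\ge5$. The mixing time is of order $n^2$ in every dimension. For fixed $\kappa$ and $\epsilon$, about $n\log n$ polls per agent suffice in dimension three, and $O(\log n)$ suffice from dimension five on. The condition in Theorem \ref{thm:replay} asks for no more than this.

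\subsection{Other eigenvector problems}

To estimate the stationary distribution of an irreducible stochastic matrix $P$ entrywise, take $Q=P^T$ and let agent $i$ report $(j,i,1)$ with probability $p(i,j)$. This is a `push' model, and Theorem \ref{thm:main} covers it. Here $\tilde P$ is the time reversal of $P$, and $\kappa$ is the largest ratio $q^*_i/q^*_j$ with $p(i,j)>0$.

Hub and authority scores for an adjacency matrix $M$ form the Perron-Frobenius eigenvector of the bipartite matrix with off-diagonal blocks $M$ and $M^T$. This matrix is periodic, but our results need only irreducibility, which holds when the bipartite graph is connected.

Finally, let $\rho$ be the exponential of the cost of a sampled transition under a fixed policy. Then $\log\lambda$ is the risk-sensitive cost and $\log q^*$ is the relative value function \cite{Borkar}. Theorem \ref{thm:main} bounds the error in both. It does not cover optimization over policies, because the minimum in the dynamic programming equation is not analytic.

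\appendices
\section{Two standard inequalities}

\emph{Bernstein's inequality} \cite[Ch.~2]{BLM}. Let $X_1,X_2,\ldots$ be finitely many independent real random variables of mean zero, with $|X_j|\le M$ and $\sum_j\Var(X_j)\le v$. Then, for $x>0$,
\[
\Pr\Big(\Big|\sum_jX_j\Big|>\sqrt{2vx}+\tfrac23Mx\Big)\le2e^{-x}.
\]

\emph{Le Cam's two-point bound} \cite[Ch.~2]{Tsybakov}. Let $\mathbb P,\mathbb P'$ be laws of the data with $E_{\mathbb P}[(d\mathbb P'/d\mathbb P)^2]\le e^{1/4}$. By Cauchy-Schwarz, their total variation distance is at most $\frac12\sqrt{e^{1/4}-1}<1/3$. Suppose that the corresponding parameters are at distance at least $2r$ in some metric. The events that an estimate is at distance less than $r$ from the first and from the second parameter are then disjoint. They cannot both have probability at least $2/3$ under their respective laws. Hence, under one of the two laws, the error is at least $r$ with probability at least $1/3$.

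\end{document}
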